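# The Value of Small Cognitively Stable Deception in Multiple-Follower Security Games with Noisy Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng, Chen and Hong use the hyper Nash equilibrium (HNE) to test whether a deception in a single-leader-multiple-followers (SLMF) security game is cognitively stable. We ask how much a small deception that passes this test can be worth. Suppose that the followers' values for the $K$ targets are independent with densities at most $\phi$, and that the leader, having seen them, may distort each by $\epsilon$. If the followers have equal resources, the leader's utilities over all resulting HNE span a range of expected length $O(K\epsilon\phi)$ per unit of attacking resource. The constant depends only on the leader's payoffs, and the bound is tight in the worst case up to an absolute factor. For $n$ followers with arbitrary resources, we lose a factor $O(\sqrt n)$. These bounds hold even though, in some games, an exponentially small deception typically moves the leader's unique HNE strategy by order $1/K$. The proof rests on an isolation theorem for equilibria that needs no objective function.

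## I. Introduction

Security games model a defender who spreads a limited resource over targets that attackers wish to strike [2]. In the SLMF game of Cheng, Chen and Hong [1], one leader faces several followers, each with its own resource and payoffs.

Followers may misjudge these payoffs, by accident or because the leader misleads them. The leader's best manipulation under commitment gives the deception strong Stackelberg equilibrium (DSSE). In [1], an outcome is cognitively stable if it is a HNE, so that no follower sees a move that contradicts its picture of the game. That paper asks when a DSSE is a HNE. Assuming that one target is dominant for all followers, it also gives a radius within which deception does not improve the Stackelberg utility.

These two themes suggest a question that neither covers: *how far can a small deception move the leader's utility if the outcome must be a HNE?* The usual approach is to show that the equilibrium keeps its structure near the true perception. We show that with many followers this can hold only at exponentially small scales, even under random noise. We then prove that the leader's utility is robust regardless.

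**Related Works:** Later work on this model treats local robustness to the distribution of attacker types [3] and the coincidence of deception equilibria with HNE [4]. Algorithms for manipulating the payoffs of a single attacker appear in [5], [6]. To our knowledge, none of these bounds the value of an adaptively chosen stable deception. The flow description of equilibria with several attackers is used in [7]. Comparing two equilibria through the set where prices rise is the method of Demange and Gale [8].

Isolation lemmas show that random weights separate an optimum from its competitors [9], [10], [11]. They compare values of one objective, whereas a HNE is a fixed point of many players' responses. From Ta-Shma's proof of the isolation lemma [12] we take the idea of shifting the weights by the solution to obtain an injection. Our Lemma 5 adapts the one-coordinate threshold argument of [9]. Our sensitive game adapts Zadeh's doubling network [13].

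**Contributions:**

- We construct noisy games in which an exponentially small lie to one follower typically changes the leader's unique HNE strategy by order $1/K$ (Theorem 1).
- For integer resources and independent values of bounded density, we bound the expected number of discretized stable outcomes over all small deceptions (Theorem 2).
- Under the same noise, we bound the expected effect of stable deception linearly in $\epsilon$, however the followers react to coverage (Theorem 3). The bound is worst-case tight up to a constant for equal resources. In general it carries an extra factor $O(\sqrt n)$.

Section II gives the model, and Section III compares equilibria. Section IV studies the set of stable outcomes, Section V bounds their utilities, and Section VI concludes. Table I lists the main symbols.

**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $n$, $K$ | Numbers of followers and targets |
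| $R_i$, $R$ | Resource of follower $i$, and the sum over followers |
| $Y$ | Total attack $\sum_i y_i$ |
| $v(S)$ | $\sum_{k\in S}v_k$, for a vector $v$ |
| $L$, $M$ | Constants determined by the leader's payoffs |
| $W_\epsilon$ | Range of the leader's utility under stable deception |

## II. Security Game and Hypergame

### A. SLMF Security Game

There are $K\ge2$ targets. The leader chooses $x$ in the unit simplex $\Omega_l$; a general leader resource only rescales the utilities. Follower $i$ chooses $y_i\in R_i\Omega_l$, where $R_i>0$. Under a perception $\theta\in\mathbb R^{nK}$, the utilities are

$$U_l(x,y)=\sum_k Y_k(u_k+w_kx_k),\qquad U_i(x,y_i,\theta)=\sum_k y_{ik}\big(g_{ik}(x)+\theta_{ik}\big),$$

where $g_{ik}(x)=a_{ik}-b_{ik}x_k$. The true perception is $\theta=0$. In the notation of [1], $u_k$ and $a_{ik}$ are the uncovered payoffs, while $u_k+w_k$ and $a_{ik}-b_{ik}$ are the covered ones.

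**Assumption 1.** All $w_k$ and $b_{ik}$ are positive.

**Assumption 2.** The $a_{ik}$ are independent and have densities at most $\phi$. All other parameters are fixed and arbitrary.

Assumption 1 comes from [1] and holds throughout. Assumption 2 is used only where stated.

### B. Stable Deception

A profile $(x,y)$ is a *HNE under $\theta$* if $x$ maximizes $U_l(\cdot,y)$ and each $y_i$ maximizes $U_i(x,\cdot,\theta)$. One exists by Nash's theorem. For $\epsilon>0$, the deceptive set is $\Theta_\epsilon=[0,\epsilon]^{nK}$, of the form used in [1, Section VI-B].

**Definition 1.** A profile is *$\epsilon$-stable* if it is a HNE under some $\theta\in\Theta_\epsilon$. The largest minus the smallest value of $U_l$ over these profiles is denoted by $W_\epsilon$.

Thus $W_\epsilon$ bounds both the gain from the best stable deception and the loss from the worst misperception. Either may be chosen with full knowledge of $a$.

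Put $s_{ik}(x)=\max_j g_{ij}(x)-g_{ik}(x)$. The followers best respond under some $\theta\in\Theta_\epsilon$ if and only if

$$y_{ik}>0\ \Longrightarrow\ s_{ik}(x)\le\epsilon. \tag{1}$$

For sufficiency, take $\theta_{ik}=\min\{s_{ik}(x),\epsilon\}$. Hence the $\epsilon$-stable profiles form a compact set. The sets and functions of $a$ used below are semialgebraic, and therefore measurable.

**Remark 1.** Any misinformation that moves each covered and uncovered follower payoff by at most $\epsilon/2$ yields only HNE satisfying (1). Our upper bounds therefore apply to every such parametrization.

## III. Equilibrium Analysis

Define

$$Q=\sum_k\frac1{w_k},\qquad \pi_k=\frac1{Qw_k},\qquad m_k=\frac1Q+\pi\cdot u-u_k,$$

$$L=\max_k\frac1{\pi_k}\ \ge K,\qquad M=\max_k|m_k|,\qquad \operatorname{sp}(c)=\max_k\frac{c_k}{\pi_k}-\min_k\frac{c_k}{\pi_k}.$$

The function $\operatorname{sp}$ is a seminorm that vanishes on multiples of $\pi$.

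We will round the resources, so let $r_1,\dots,r_n\ge0$ be arbitrary, with sum $r$. A *state* is a triple $(x,y,z)$ such that $x\in\Omega_l$, $y_i\in r_i\Omega_l$, $z\in\mathbb R^K_+$ and $x\cdot z=0$. Its *capacity* is $c=Y+z$, and its *score* is $m\cdot z$. It is an *$\epsilon$-state at $a$* if (1) holds, where $\epsilon=0$ is allowed.

**Lemma 1.** Let $r_i=R_i$. Then $x$ is a best response to $y$ if and only if some state $(x,y,z)$ has capacity of the form $\mu\pi$. In that case, $\|z\|_1\le LR$ and
$$U_l(x,y)=R\,(1/Q+\pi\cdot u)+m\cdot z.$$

**Proof:** Best response means that, for some $\mu$, we have $w_kY_k\le\mu/Q$ with equality where $x_k>0$. This is the first claim, and it gives $\mu\le LR$. Now substitute $Y=\mu\pi-z$ and $\mu=R+\|z\|_1$ into $U_l=u\cdot Y+\mu/Q$. ∎

Consider two states $(x,y,z)$ and $(x',y',z')$ with the same resources. Write $\Delta$ for primed minus unprimed quantities. Let $S^+=\{k:\Delta x_k>0\}$ and $S^-=\{k:\Delta x_k<0\}$. A *cut* is a set of targets that contains $S^+$ and avoids $S^-$. Follower $i$ is *ordered* if

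$$\Delta y_{ik}>0>\Delta y_{ij}\ \Longrightarrow\ b_{ik}\Delta x_k<b_{ij}\Delta x_j. \tag{2}$$

**Lemma 2.**

1) If $i$ is ordered and $S$ is a cut, then $\Delta y_i(S)\le0$. Equality requires $\Delta y_i$ to be supported inside $S$ or outside $S$.

2) If all followers outside a set $D$ are ordered, then $\|\Delta z\|_1\le L\,r(D)+\operatorname{sp}(\Delta c)$.

**Proof:** 1) If $y_i$ increases somewhere in $S$, then by (2) it decreases only in $S^+$. So either it increases nowhere in $S$, or it decreases nowhere outside $S$. Both claims follow.

2) Let $S_0=S^+\cup\{\Delta z<0\}$ and $S_1=S^-\cup\{\Delta z>0\}$. These sets are disjoint because $x\cdot z=x'\cdot z'=0$. Some $k$ has $x_k>0$ and $\Delta x_k\le0$, and this $k$ is outside $S_0$. Symmetrically, some target is outside $S_1$. Hence there is a nonempty proper set $S\supseteq S_0$ that avoids $S_1$.

This $S$ is a cut, with $\Delta z\le0$ on $S$ and $\Delta z\ge0$ elsewhere. Put $p=\pi(S)$. By 1) and $\Delta Y=\Delta c-\Delta z$,

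$$\begin{aligned}r(D)\ge\Delta Y(S)&=(1-p)\Delta Y(S)-p\,\Delta Y(S^c)\\&\ge\min\{p,1-p\}\|\Delta z\|_1-p(1-p)\operatorname{sp}(\Delta c).\end{aligned}$$

Divide by $\min\{p,1-p\}$, which is at least $1/L$ and at least $p(1-p)$. ∎

We use two *curves* of capacities $c(\mu)$, $\mu\ge0$.

- The *ray* is $c(\mu)=\mu\pi$.
- The *staircase* starts at $c(0)=0$. From integer $\mu$ to $\mu+1$, it increases at unit speed one coordinate $k$ that minimizes $c_k(\mu)/\pi_k$.

Both satisfy $\sum_kc_k(\mu)=\mu$ and $\operatorname{sp}(c(\mu))\le\kappa$, where $\kappa=0$ for the ray and $\kappa=L$ for the staircase. The latter holds by induction, since each step raises a smallest ratio by at most $L$.

**Lemma 3.** Fix either curve and a matrix $a$.

1) Let $(x,y,z)$ be a state with capacity $c^0$, in which all followers outside $D$ best respond at $a$. Then some $0$-state at $a$ has its capacity on the curve and satisfies $\|z'-z\|_1\le L\,r(D)+\operatorname{sp}(c^0)+\kappa$.

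2) Let $(x^j,y^j,z^j)$, $j=0,1$, be $\epsilon$-states at $a$ with capacities $c^j$. Suppose that
$$m\cdot z^0+M(\operatorname{sp}(c^0)+\kappa)\le\nu\le m\cdot z^1-M(\operatorname{sp}(c^1)+\kappa).$$
Then some $\epsilon$-state at $a$ has score $\nu$ and capacity on the curve.

**Proof:** 1) Fix $\tau>0$ and put $\bar\mu=L(r+2)$, so that $c_k(\bar\mu)>r$ for all $k$. Kakutani's theorem gives $(x',y',\mu)$ such that:

- $x'$ maximizes $x'\cdot(Y'-c(\mu))$ over $\Omega_l$;
- $y'_i$ maximizes $y'_i\cdot g_i(x')-\frac\tau2\|y'_i-y_i\|_2^2$ over $r_i\Omega_l$;
- $\mu$ is the projection of $\mu+\max_k(Y'_k-c_k(\mu))$ onto $[0,\bar\mu]$.

The last maximum is nonnegative at $\mu=0$ and negative at $\mu=\bar\mu$, so it vanishes at the fixed point. Thus $z'=c(\mu)-Y'$ completes a state.

Let $i\notin D$ and $\Delta y_{ik}>0>\Delta y_{ij}$. Optimality of $y'_i$ gives $g_{ik}(x')>g_{ij}(x')$, and optimality of $y_i$ gives $g_{ij}(x)\ge g_{ik}(x)$. Adding these yields (2). Apply Lemma 2 and pass to a limit point as $\tau\to0$.

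2) Choose $\theta^j\in\Theta_\epsilon$ under which $y^j$ best responds to $x^j$. For $h\in[0,1]$, let $\theta^h$ and $y^h$ be the linear interpolations. Repeat the construction with $g+\theta^h$ in place of $g$ and $y^h$ in place of $y$. Include $h$ as a variable, required to equal the projection of $h+\nu-m\cdot(c(\mu)-Y')$ onto $[0,1]$.

If $0<h<1$, the score is $\nu$. If $h=1$, the score is at most $\nu$. In that case all followers are ordered relative to state $1$, so Lemma 2 shows that the score is also at least $\nu$. The case $h=0$ is symmetric. Again let $\tau\to0$. ∎

A state is *integral* if $y$ and $z$ are integer and its capacity lies on the staircase.

**Lemma 4.** Let the $r_i$ be integers. Suppose that an $\epsilon$-state at $a$ has score $\nu$ and capacity $c(\mu)$ on the staircase. Then there are integral $\epsilon$-states at $a$ with scores $\nu_1\le\nu\le\nu_2$ and $\nu_2-\nu_1\le2M$.

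**Proof:** Keep $x$ fixed, add a node $o$, and regard $(y,z)$ as a circulation with these arcs:

- $o\to i$, carrying exactly $r_i$;
- $i\to k$, carrying $y_{ik}\ge0$, present if $s_{ik}(x)\le\epsilon$;
- $o\to k$, carrying $z_k\ge0$, present if $x_k=0$;
- $k\to o$, carrying between $c_k(\lfloor\mu\rfloor)$ and $c_k(\lfloor\mu\rfloor+1)$.

The two capacity vectors differ in one coordinate, so every integer circulation is an integral $\epsilon$-state. By integrality of network flow polytopes, one has score at most $\nu$ and one has score at least $\nu$. Their difference is a sign-compatible sum of simple unit cycles, and all partial sums remain feasible. Each cycle visits $o$ at most once, so it changes the score by at most $2M$. ∎

The product $LM$ will govern our bounds. Lemma 1 and part 1) of Lemma 3, applied to the ray, give it a direct meaning.

**Corollary 1.** Let $\theta$ and $\theta'$ differ, by any amount, only for followers in $D$. For every HNE under $\theta$, there is a HNE under $\theta'$ whose leader utility differs by at most $LM\sum_{i\in D}R_i$.

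**Example 1.** Suppose that $\pi_j=1/L$ and $|m_q|=M$ for distinct targets $j,q$. Then this constant is attained. Follower 1 has resource $\pi_j$ and always attacks $j$. Follower 2 has resource $1-\pi_j-\pi_q/2$ and never attacks $j$. It earns $-x_q$ at $q$ and $1/K-x_k$ at each remaining $k$. Follower 3 has a small resource $\delta$, and always attacks $q$ under $\theta$ and $j$ under $\theta'$.

Any HNE has $\mu\ge1$, so some $k\ne j$ has $z_k>0$, and follower 2 earns at least $0$. It must attack every covered target other than $j$, so these have coverage at most $1/K$. Thus $x_j>0$ and $\mu=Y_j/\pi_j$. Follower 2 does not fit outside $\{j,q\}$, so it attacks $q$, and all targets outside $\{j,q\}$ are covered. Hence $z$ is supported on $q$, with $z_q=\mu-R$. The deception raises $\mu$ by $L\delta$ and changes the utility by exactly $LM\delta$.

## IV. Stability Analysis

This section describes the set of $\epsilon$-stable profiles. Its strategies can be far apart, yet its aggregate outcomes are few.

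### A. Sensitivity of Stable Strategies

The first result is proved in Appendix A.

**Theorem 1.** For every $d\ge1$, there is a game with $K=2d+5$, $n=6d+6$, all $w_k=1$ and payoffs of size $O(d)$ that satisfies Assumptions 1 and 2 with $\phi=240(d+1)$ and has the following property. With probability at least $9/10$, there are two deceptions in $\Theta_{2^{-d}}$, each altering at most one value of the same follower, such that:

1) under each, the leader's HNE strategy and HNE utility are unique;

2) the two strategies differ by $1/(16(d+1))$ in one coordinate, and the two utilities are unequal;

3) the true utility of an undeceived follower differs by at least $1/2$.

In this game, the coverage of one target is a noisy $d$-fold iterate of the tent map in a single perceived value. The ball on which the leader's HNE utility is constant is then exponentially small for most $a$. Robustness radii of the kind sought in [1] can therefore be useless for HNE, even under substantial noise.

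### B. Number of Stable Outcomes

For integer $r_i$, let $Z_\epsilon(a)$ be the set of vectors $z$ that occur in integral $\epsilon$-states at $a$. Each $z$ determines the total attack and the score. The next result is proved in Appendix B.

**Theorem 2.** Under Assumptions 1 and 2, for integer resources $r_i\ge0$ and every $\epsilon>0$,
$$\mathbb E\,|Z_\epsilon(a)|\le(2L+1)\prod_{i=1}^n(1+\epsilon\phi r_i)^K.$$

When $K\epsilon\phi r\le1$, the whole $nK$-dimensional set of deceptions thus produces only $O(L)$ discretized outcomes on average. The slopes $b_{ik}$, which drive the amplification in Theorem 1, do not appear.

## V. Robustness Analysis

Throughout this section, $\lambda=K\epsilon\phi$.

### A. For HNE

Our main result is proved in Appendix C.

**Theorem 3.** Let Assumptions 1 and 2 hold, and let $\epsilon>0$.

1) If the $R_i$ are all equal, or are all integer multiples of some $\rho\ge\lambda R$, then
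$$\mathbb E\,W_\epsilon\le32\,LMR\,\lambda.$$

2) For arbitrary resources,
$$\mathbb E\,W_\epsilon\le LMR\Big(32\lambda+\min\big\{4\sqrt n\,\lambda,\ 6\sqrt\lambda\big\}\Big).$$

No dominant target, unique equilibrium or condition number is assumed. Part 1) also covers any rational resources once $\epsilon$ is small enough. The following example shows that part 1) cannot be improved as a function of its parameters, apart from the constant.

**Example 2.** Let $K$ be even, $\lambda\le1$, $n=R=1$ and $u=0$. Put $w_k=1$ on half of the targets and $w_k=\omega\le1/2$ on the rest. Then $LM=1$, while $L$ can take any value from $3K/2$ upward. Let $b_{1k}=\epsilon/2$, and let the $a_{1k}$ be uniform on $[0,1/\phi]$.

The two largest values are within $\epsilon/2$ of each other with probability $1-(1-\epsilon\phi/2)^K\ge\lambda/3$. Independently, they lie in different halves with probability at least $1/2$. In that event, attacking and fully covering either of these two targets is $\epsilon$-stable, with utilities $1$ and $\omega$. Hence $\mathbb E\,W_\epsilon\ge LMR\lambda/12$.

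### B. For DSSE

Under commitment the followers may be taken to play pure strategies, and a simpler argument suffices. We also use it in Appendix C.

**Lemma 5.** Let $f(a)$ be bounded and semialgebraic. Suppose that along every line in direction $(i,k)$ it is quasiconvex and has oscillation at most $B_{ik}$. Under Assumption 2,
$$\mathbb E\sup_{\theta\in\Theta_\epsilon}f(a+\theta)\le\mathbb E f(a)+\epsilon\phi\sum_{i,k}B_{ik}.$$

**Proof:** Take the supremum over one coordinate at a time, which preserves the hypotheses. On a line, each set $\{f\le t\}$ is an interval. Taking the supremum removes a piece of length at most $\epsilon$ from it, and this piece has probability at most $\epsilon\phi$. Integrate over $t$ in a range of length $B_{ik}$. ∎

Let $V(a)$ be the strong Stackelberg value, that is, the maximum of $U_l$ over all $x$ and all follower best responses. The DSSE value is $\max_{\theta\in\Theta_\epsilon}V(a+\theta)$.

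**Corollary 2.** Under Assumptions 1 and 2, the DSSE value exceeds $V(a)$ by at most $CR\lambda$ in expectation, where $C=\max_k(u_k+w_k)-\min_ku_k$.

**Proof:** Restrict to pure responses. The best value with follower $i$ at $k$ is nondecreasing in $a_{ik}$, and the best value with $i$ elsewhere is nonincreasing. So their maximum $V$ is quasiconvex in $a_{ik}$. When $a_{ik}$ changes, keeping $x$ and letting only $i$ respond anew costs at most $CR_i$. Apply Lemma 5. ∎

**Remark 2.** This argument does not extend to HNE in general. A follower who must split its attack has to be indifferent, which constrains $a_{ik}$ from both sides. Theorem 2 handles such followers.

## VI. Conclusions

With independent values of bounded density, a small cognitively stable deception changes the leader's utility by an expected amount at most linear in its size. This holds even where the leader's strategy and the followers' utilities are exponentially sensitive. We do not know whether the factor $\sqrt n$ for unequal resources is necessary. Example 2 uses one follower, so it does not establish tightness for each $n$ or for each leader.

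## Appendix A: Proof of Theorem 1

**Step 1: The game.** The targets are $A_j,B_j$ for $0\le j\le d$, together with $F,O,O'$. Let $u_{O'}=1$ and let all other $u_k$ be $0$. Put $H=8(d+1)$, $\zeta=1/(240(d+1))$, $\rho_j=2^{1-j}$ and $p(k)=Hx_k-2$. The followers and their unit payoffs are as follows.

- A *victim* of resource $2$ earns $\alpha-p(A_0)$ at $A_0$ and $-p(B_0)$ at $B_0$.
- For each $j<d$, there are four *links* of resource $\rho_{j+1}$. Link $(k,k',\beta)$ earns $-2p(k)$ at $k$ and $\beta-p(k')$ at $k'$. Links 1 to 4 are
$$(A_j,A_{j+1},0),\quad(B_j,B_{j+1},0),\quad(A_j,B_{j+1},-1),\quad(B_j,A_{j+1},1).$$
- An *anchor* of resource $\rho_d$ earns $-p(B_d)$ at $B_d$ and $-Hx_O$ at $O$.
- A *sensor* of resource $\rho_d/3$ earns $1/2-p(A_d)$ at $A_d$ and $-Hx_{O'}$ at $O'$.
- Each $k\notin\{O,O'\}$ has a *loyal* follower earning $-Hx_k$ at $k$. Its resource is fixed in Step 2.

Every unlisted payoff is $-10H-Hx_k$, which is strictly dominated. Let $\alpha$ be uniform on $[0,1]$, and add independent uniform noise from $[0,\zeta]$ to every other $a_{ik}$. Condition on this noise. At each level $j$, write $\beta_1,\dots,\beta_4$ for the resulting link offsets, each within $\zeta$ of its nominal value.

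**Step 2: An equilibrium.** Let $G_0$ be the value of $p(A_0)-p(B_0)$ at which the victim, under its perception, is indifferent. Define

$$G_{j+1}=\begin{cases}2G_j+\beta_1-\beta_2,&G_j\le1/2\quad\text{(branch I)},\\-2G_j+\beta_4-\beta_3,&G_j>1/2\quad\text{(branch II)}.\end{cases}$$

Call $G_0$ *good* if $G_0,\dots,G_d$ all lie in $J=(0,1-2\zeta)$.

For good $G_0$, set $x_O=x_{O'}=0$. Choose $p(B_d)$ to make the anchor indifferent, and put $p(A_d)=p(B_d)+G_d$. Working backward, make links 1 and 2 indifferent in branch I, and links 3 and 4 in branch II. Then $p(A_j)-p(B_j)=G_j$ for all $j$, so the victim is indifferent. By induction, $|p|\le1+\zeta$ on these targets. Their coverages therefore lie in $(0,4/H)$, and $F$ receives the positive remainder.

Since $G_{j+1}<1-2\zeta$, the other links have strict preferences. The advantage of $k'$ over $k$ is:

- in branch I, $G_{j+1}+\beta_3-\beta_1<0$ for link 3 and $\beta_4-\beta_2-G_{j+1}>0$ for link 4;
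- in branch II, $\beta_1-\beta_3-G_{j+1}>0$ for link 1 and $G_{j+1}+\beta_2-\beta_4<0$ for link 2.

Give the sensor a pure best response. Set $f_d=1/3$ if it attacks $A_d$, and $f_d=2/3$ otherwise. With $f=f_{j+1}$, the four links send the following shares to level $j+1$:

- in branch I, $(f,1-f,0,1)$, and we set $f_j=f/2$;
- in branch II, $(1,0,1-f,f)$, and we set $f_j=1-f/2$.

In both branches, they put $\rho_{j+1}(1+f_{j+1})$ on $A_{j+1}$ and $\rho_{j+1}(1-f_{j+1})$ on $B_{j+1}$. They put $\rho_j(1-f_j)$ on $A_j$ and $\rho_jf_j$ on $B_j$. The victim sends the share $f_0$ to $A_0$, and the anchor sends the share $f_d$ to $B_d$.

The resulting loads on $(A_j,B_j)$ are $(2,2)$ for $j=0$, $(2\rho_j,\rho_j)$ for $0<j<d$, and $(5\rho_d/3,\rho_d)$ for $j=d$. These are constants of size at most $2$. Choose the loyal resources to bring each of them, and the load on $F$, up to $3$. All covered targets then have the largest load, so the profile is a HNE.

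**Step 3: Uniqueness.** Suppose that a HNE $(x',y')$ under the same perception has $x'\ne x$, and let $\Lambda=\max_kY'_k$. Both $S^+$ and $S^-$ are nonempty. By optimality, a follower that attacks $S^+$ under $y'$ attacks only $S^+$ under $y$. Likewise, one that attacks $S^-$ under $y$ attacks only $S^-$ under $y'$. Hence

$$\Lambda|S^+|=Y'(S^+)\le Y(S^+)\le3|S^+|,\qquad 3|S^-|=Y(S^-)\le Y'(S^-)\le\Lambda|S^-|.$$

All these inequalities must be equalities. So neither set splits the support of any $y_i$, and neither contains $O$ or $O'$. Since $0<f_j<1$, the supports connect every $A_j$ and $B_j$ to $O$. This forces $S^+=S^-=\{F\}$, a contradiction.

Thus $x$ is unique. Since $F$ is covered, every HNE has leader utility $3+Y_{O'}$. This is unique whenever the sensor has a strict preference.

**Step 4: Probability.** Each map $G_j\mapsto G_{j+1}$ has two branches of slope $\pm2$, so it preserves the bound $1$ on densities. It sends $J$ into $[-2\zeta,1+2\zeta]$, so each step loses measure at most $6\zeta$. The good set therefore has length at least $1-6\zeta(d+1)=39/40$.

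For each of the $2^d$ branch sequences, the good points form an interval of some length $\ell\le2^{-d}$, on which $G_d$ has slope $\pm2^d$. The deficits $2^{-d}-\ell$ sum to at most $1/40$. Intervals with $\ell\le\frac34 2^{-d}$ thus have total length at most $3/40$. Consequently, with probability at least $9/10$, the true $G_0$ lies in a longer interval. On such an interval, $G_d$ takes both values $1/4$ and $3/4$.

Either value is reached by raising one of the victim's values by at most $2^{-d}$. Between the two, $p(A_d)$ changes by $1/2$, so $x_{A_d}$ changes by $1/(2H)$. The sensor's threshold for $G_d$ is within $2\zeta$ of $1/2$, so its strict preference reverses. Finally, the loyal follower of $A_d$ has resource at least $1$, which gives 3). ∎

## Appendix B: Proof of Theorem 2

Step 1 selects one state for each outcome. Step 2 translates the random values by that state's attack profile. Step 3 shows that few translates can coincide, and Step 4 compares volumes.

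**Step 1: Selection.** Integral states have $\mu<L(r+2)$, since a covered target has $c_k(\mu)=Y_k\le r$. So only finitely many pairs $(y,z)$ occur.

For $z\in Z_\epsilon(a)$, consider the integral $\epsilon$-states with this $z$. By compactness, we can choose one whose $x$ is lexicographically largest. For that $x$, choose $y$ to minimize $\sum_{i,k}y_{ik}s_{ik}(x)$, breaking ties by a fixed order. Call the result the *selected state* of $(a,z)$.

Draw an arc $j\to k$ through follower $i$ when $y_{ij}>0$, $s_{ij}(x)=\epsilon$ and $s_{ik}(x)=0$. Condition (1) says that $g_{ik}(x)-g_{ij}(x)\le\epsilon$ whenever $y_{ij}>0$, and the arcs are exactly its tight inequalities.

This digraph is acyclic. Otherwise, move one unit of attack along each arc of a simple cycle. This preserves $Y$ and (1), and it lowers $\sum y_{ik}s_{ik}(x)$.

**Step 2: Translation.** Write $a_{ik}=F_{ik}^{-1}(\xi_{ik})$, where $F_{ik}^{-1}$ is the quantile function and $\xi$ is uniform on $(0,1)^{nK}$. Raising $\xi_{ik}$ by $t$ raises $a_{ik}$ by at least $t/\phi$. Fix $\gamma>\epsilon$. For $z\in Z_\epsilon(a)$ with selected state $(x,y,z)$, define

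$$\Psi(\xi,z)=\xi+\gamma\phi\,y.$$

Suppose that $\Psi(\xi,z)=\Psi(\xi',z')$. Since $y$ and $y'$ are integer,

$$\Delta a_{ik}\begin{cases}\le-\gamma,&\Delta y_{ik}>0,\\=0,&\Delta y_{ik}=0,\\\ge\gamma,&\Delta y_{ik}<0.\end{cases}\tag{3}$$

Write $g$ for payoffs at $(a,x)$ and $g'$ for payoffs at $(a',x')$. If $\Delta y_{ik}>0>\Delta y_{ij}$, then (1) gives $g'_{ik}\ge g'_{ij}-\epsilon$ and $g_{ij}\ge g_{ik}-\epsilon$. Adding these and using (3),
$$b_{ij}\Delta x_j-b_{ik}\Delta x_k\ge2\gamma-2\epsilon>0.$$

So every follower is ordered, and Lemma 2 gives

$$|\mu'-\mu|\le\|\Delta z\|_1\le\operatorname{sp}\big(c(\mu')-c(\mu)\big)\le2L. \tag{4}$$

**Step 3: Equal levels.** We show that $\mu=\mu'$ implies $(\xi,z)=(\xi',z')$. By (4), $z=z'$, and hence $Y=Y'$. Suppose that $x\ne x'$. By symmetry, assume that $x'$ is lexicographically larger.

Let $S$ be either $S^+$ or the complement of $S^-$. We claim that no arc of the unprimed state leaves $S$. Suppose that $j\to k$ does, through follower $i$. Put $v=g_{ik}=\max_qg_{iq}$, so that $g_{ij}=v-\epsilon$. Because $\Delta Y(S)=0$, equality holds in part 1) of Lemma 2 for every follower. Three cases remain.

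- *$\Delta y_i=0$.* Then $a'_i=a_i$. Also $\Delta x_j\ge0\ge\Delta x_k$, with at least one inequality strict. So $g'_{ik}-g'_{ij}>\epsilon$, although $y'_{ij}>0$.
- *$\Delta y_i\ne0$ is supported inside $S$.* Pick $q\in S$ with $\Delta y_{iq}>0$. By (3), $g'_{iq}\le v-\gamma$ and $g'_{ik}\ge v$, although $y'_{iq}>0$.
- *$\Delta y_i\ne0$ is supported outside $S$.* Pick $q\notin S$ with $\Delta y_{iq}<0$. By (1) and (3), $g'_{iq}\ge v-\epsilon+\gamma$ and $g'_{ij}\le v-\epsilon$, although $y'_{ij}>0$.

Each case contradicts (1) for the primed state. Thus no arc leaves $S^+$, and no arc enters $S^-$.

Choose integer ranks $h(k)$ that strictly increase along arcs, and let $B\ge\max_{i,j,k}b_{ij}/b_{ik}$. Define a direction

$$d_k=\begin{cases}\sigma B^{h(k)},&k\in S^+,\\-B^{-h(k)},&k\in S^-,\\0,&\text{otherwise},\end{cases}$$

with $\sigma>0$ chosen so that $\sum_kd_k=0$. Every arc $j\to k$ through $i$ satisfies $b_{ij}d_j\le b_{ik}d_k$. Inside $S^+$ or $S^-$, this follows from the choice of $B$. Every other arc has $d_j\le0\le d_k$.

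Moreover, $x>0$ on $S^-$, and $z=z'=0$ on $S^+$. Therefore $(x+\tau d,y,z)$ is an integral $\epsilon$-state at $a$ for small $\tau>0$. The first nonzero coordinate of $d$ is positive, which contradicts the selection of $x$.

Hence $x=x'$. Then (2) forces $y=y'$, and so $\xi=\xi'$.

**Step 4: Volume.** By Step 3 and (4), the preimages of a point under $\Psi$ have distinct integer levels that differ by at most $2L$. So there are at most $2L+1$ of them.

The domain of $\Psi$ has total volume $\mathbb E|Z_\epsilon(a)|$. It splits into finitely many measurable pieces, indexed by $(y,z)$, and $\Psi$ is a translation on each. Its image lies in the box $\prod_{i,k}[0,1+\gamma\phi r_i]$. Thus
$$\mathbb E|Z_\epsilon(a)|\le(2L+1)\prod_i(1+\gamma\phi r_i)^K.$$
Let $\gamma\downarrow\epsilon$. ∎

## Appendix C: Proof of Theorem 3

Lemma 1 gives $W_\epsilon\le2LMR$, so we may assume that $\lambda\le1$.

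**Step 1: From counting to utility.** Let the $r_i$ be integers, and take two $\epsilon$-states at $a$. Apply part 2) of Lemma 3 to the staircase. By Lemma 4, every $\nu$ in the interval specified there is within $M$ of $m\cdot z$ for some $z\in Z_\epsilon(a)$. Comparing lengths gives

$$m\cdot z^1-m\cdot z^0\le2M|Z_\epsilon(a)|+M\big(2L+\operatorname{sp}(c^0)+\operatorname{sp}(c^1)\big). \tag{5}$$

**Step 2: Rounding the resources.** Fix a unit $\eta>0$. Round each $R_i/\eta$ at random to a neighboring integer $r_i$ with mean $R_i/\eta$, independently of each other and of $a$. Then
$$v:=\sum_i\operatorname{Var}(r_i)\le\min\{n/4,\ R/\eta\}.$$

Given $a$, take a worst and a best $\epsilon$-stable profile, with their states from Lemma 1. In each, replace $y_i$ by $r_iy_i/R_i$ and $z$ by $z/\eta$. This produces two $\epsilon$-states whose scores differ by $W_\epsilon/\eta$. Each capacity is a multiple of $\pi$ plus the error
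$$\sum_i(r_i-R_i/\eta)\,y_i/R_i.$$

Given $a$, this error has mean squared Euclidean norm at most $v$. Since $\operatorname{sp}\le2L\|\cdot\|_2$, we get $\mathbb E\operatorname{sp}(c^j)\le2L\sqrt v$.

Theorem 2, conditioned on the rounding, gives $\mathbb E|Z_\epsilon|\le(2L+1)\,\mathbb Ee^{\lambda r}$. As $L\ge2$, inequality (5) yields

$$\mathbb E\,W_\epsilon\le\eta LM\,(16+4\sqrt v)\qquad\text{whenever }\ \mathbb Ee^{\lambda r}\le e. \tag{6}$$

**Step 3: Choosing the unit.** For part 2), take $\eta=2\lambda R$. Each $r_i$ is an integer plus a Bernoulli variable, so
$$\mathbb Ee^{\lambda r}\le\exp\big((e^\lambda-1)R/\eta\big)\le e.$$
Inserting $v\le\min\{n/4,1/(2\lambda)\}$ into (6) proves part 2).

If all $R_i$ are multiples of $\rho\ge\lambda R$, take $\eta=\rho/\lfloor\rho/(\lambda R)\rfloor$. Then $\lambda R\le\eta\le2\lambda R$, $v=0$ and $\lambda r\le1$. So (6) proves part 1) in this case, which includes equal resources with $\lambda n\le1$.

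**Step 4: Equal resources with $\lambda n>1$.** Take $\eta=R/n$, so that every $r_i=1$. Let $f^\pm(a)$ be the maximum of $\pm m\cdot z$ over integral $0$-states at $a$. Such states exist by Lemmas 3 and 4.

A $0$-state with $y_{ik}=1$ remains one when $a_{ik}$ rises, and a $0$-state with $y_{ik}=0$ remains one when $a_{ik}$ falls. Hence $f^\pm$ are quasiconvex in each coordinate. Part 1) of Lemma 3 with $D=\{i\}$, followed by Lemma 4, bounds their oscillation in $a_{ik}$ by $3LM$.

The extreme integral $0$-states are $\epsilon'$-states for every $\epsilon'>0$, and their capacities have $\operatorname{sp}\le L$. Apply (5) and Theorem 2 with $\epsilon'$, and let $\epsilon'\to0$:
$$\mathbb E(f^++f^-)\le2M(2L+1)+4LM\le9LM.$$

After division by $\eta$, an $\epsilon$-stable profile gives a $0$-state at some $a+\theta$, with capacity on the ray. By Lemmas 3 and 4, it satisfies $\pm m\cdot z\le f^\pm(a+\theta)+LM$. Applying Lemma 5 to $f^+$ and $f^-$,
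$$\mathbb E\,W_\epsilon\le\eta LM\,(9+6\lambda n+2)\le17\,LMR\,\lambda.\qquad∎$$
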